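\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Round-Optimal Algorithms for Finding Champions\\with an Unknown Number of Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A champion of a tournament graph on $n$ players is a player with the fewest losses. If it loses $\ell$ matches, it can be found with $O((\ell+1)n)$ arc lookups, and an exponential search achieves this without knowing $\ell$. In this paper, we ask whether ignorance of $\ell$ remains free when the lookups are issued in parallel rounds. For deterministic algorithms it does not. With $O((\ell+1)n)$ lookups, $O(\log\log n)$ rounds suffice if $\ell$ is given. If it is not, the optimal number of rounds is the product $\Theta(\log(\ell+2)\cdot\log\log n)$, in the worst case over tournaments whose champion loses at most $\ell$ matches. We then determine, for every fixed number $r$ of rounds, the least worst-case factor by which a deterministic algorithm must exceed $(\ell+1)n$ lookups. It is $\Theta(n^{\gamma_r})$, where the exponents $1,1,\frac23,\frac59,\frac{29}{57},\frac{53}{119},\dots$ come from an explicit recurrence and satisfy $\gamma_r=(\log_2 r+O(1))/r$. When $\ell$ is given, the exponent is at most $2^{1-r}$. Lastly, we give a randomized algorithm that does not know $\ell$, never errs, makes $O((\ell+1)n)$ lookups in expectation, and always stops within $O(\log^* n)$ rounds, which is optimal in the worst case.
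\end{abstract}
\begin{IEEEkeywords}
Tournament Graph, Copeland Winner, Parallel Comparisons, Round Complexity, Exponential Search.
\end{IEEEkeywords}
}
\maketitle

\section{Introduction}
A \emph{tournament graph} $T=(V,E)$ has exactly one arc between any two of its $n\ge2$ vertices, directed from the winner of their match to the loser. An \emph{arc lookup} reveals the result of one match. We write $\loss(v)$ for the number of matches that $v$ loses. A \emph{champion}, or Copeland winner, is a vertex attaining $\ell=\min_v\loss(v)$. We put $\lambda=\ell+1$, and logarithms are binary unless a base is shown.

Beretta, Nardini, Trani, and Venturini~\cite{BNTV} showed that a champion can be found with $O(\lambda n)$ lookups and that this is optimal. Their algorithm is not told $\ell$: it tries the thresholds $1,2,4,\dots$ in turn, which costs only a constant factor. They also showed how to group the lookups into parallel batches.

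These two features pull in opposite directions. A parallel algorithm would like to try many thresholds at once. However, it cannot afford a large threshold until it knows that $\ell$ is large, and it learns this by refuting the small ones. In this article, we ask: \emph{what does it cost, in rounds, not to know $\ell$?}

In a \emph{round}, an algorithm chooses a set of pairs, based on the earlier answers, and looks them all up. As in Valiant's model~\cite{Valiant}, other computation is free. An algorithm has \emph{overhead} $\rho$ if, on every $n$-vertex tournament, it makes at most $\rho\lambda n$ lookups, where $\lambda$ refers to that tournament. For randomized algorithms we count expected lookups. Certifying a champion takes $\Theta(\lambda n)$ lookups on every tournament (see~\cite{BNTV} and Lemma~\ref{lem:budget}). Up to a constant, the overhead is therefore the competitive ratio against the shortest certificate.

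\subsubsection*{Our Contributions}
\begin{itemize}[leftmargin=*]
\item For every $\rho\ge72$, we prove that deterministic algorithms with overhead $\rho$ need
\begin{equation}\label{eq:main}
\Theta\big((1+\log_\rho(\ell+1))\cdot\log(2+\log_\rho n)\big)
\end{equation}
rounds in the worst case over tournaments whose champion loses at most $\ell$ matches (Theorems~\ref{thm:detlb} and~\ref{thm:detub}). For constant overhead this is $\Theta(\log(\ell+2)\log\log n)$, whereas $O(\log\log n)$ rounds suffice when $\ell$ is given. Thus overlapping the steps of the exponential search saves at most a constant factor.

\item For every fixed $r$, we prove that the least overhead of a deterministic $r$-round algorithm is $\Theta(n^{\gamma_r})$, with constants depending on $r$ (Theorem~\ref{thm:fixed} and Table~\ref{tab}). We also prove that $\gamma_r=(\log r+O(1))/r$. So the exponent, which decays exponentially in $r$ when $\ell$ is given, decays more slowly than $1/r$ when it is not.

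\item We show that randomization removes this cost. Constant overhead is achievable without error in $O(\log^*n)$ rounds, and $\log^*n-O(1)$ rounds are necessary. Nine rounds already give overhead $O(\log^2n)$ (Theorems~\ref{thm:randlb} and~\ref{thm:rand}).
\end{itemize}

\begin{table}[t]
\caption{Exponent of $n$ in the overhead of deterministic $r$-round algorithms.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccccc}
\toprule
Rounds $r$ & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
$\ell$ given (upper bound) & $1$ & $\frac12$ & $\frac14$ & $\frac18$ & $\frac1{16}$ & $\frac1{32}$\\
$\ell$ unknown (exact) & $1$ & $1$ & $\frac23$ & $\frac59$ & $\frac{29}{57}$ & $\frac{53}{119}$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Application Scenarios}
In the re-ranking task studied in~\cite{BNTV}, a lookup is an inference of a pairwise model on two candidate answers. If the model is a service that accepts many concurrent requests and charges for each one, then lookups measure the price and rounds measure the latency. The value of $\ell$ changes from one question to the next. Bounded overhead means that easy questions stay cheap, and our results give the latency that this guarantee forces. The study is theoretical, and we have not optimized constants.

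\smallskip
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:alg} gives the deterministic algorithm attaining~\eqref{eq:main}. Section~\ref{sec:gen} treats a fixed number of rounds, randomization, and batches of fixed size. Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}
Three lines of research meet in our problem: lookups in tournaments, parallel selection, and search with an unknown parameter.

Finding a champion takes $\Omega(n^2)$ lookups in the worst case~\cite{BRS,GMR}. Geissmann \emph{et al.}~\cite{GMW} use $O(n\sqrt e)$ lookups when at most $e\ge1$ arcs disagree with a total order, and Beretta \emph{et al.}~\cite{BNTV} replace $\sqrt e$ by the champion's losses. Dang and Huang~\cite{DH} compute a short list containing the maximum when a known number of elements are corrupted. Other tournament solutions are studied in~\cite{MD}, and quantum lookups in~\cite{AK}.

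On transitive tournaments, the task is to find a maximum. Valiant~\cite{Valiant} proved that this takes $\Theta(\log\log n)$ deterministic rounds of $n$ comparisons. H\"aggkvist and Hell~\cite{HH} proved that $r$ rounds take $\Theta(n^{1+1/(2^r-1)})$ comparisons. With randomization, $O(1)$ rounds of $O(n)$ comparisons suffice with high probability~\cite{Reischuk}. Rounds have also been studied when close values are compared adversarially~\cite{Gopi,Trevisan}. Bounds of order $\log^*n$ are known for finding an approximate maximum~\cite{AA} and for finding the most biased coin~\cite{AAAK}.

The closest analogue of our question is in group testing. Damaschke and Sheikh Muhammad~\cite{DS} showed that, if the number $d$ of defectives is unknown, deterministic strategies with $O(d\log n)$ tests need $\Omega(\log d/\log\log d)$ stages, while randomized ones need a constant number. The principle that an algorithm may only spend what it has already justified appears there too.

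\subsubsection*{Advancements over Previous Work}
The only previous parallel bound in terms of $\ell$ that we know of is that of~\cite{BNTV}: $O(\lambda n/B+\lambda\log B)$ batches of $B$ lookups. We reduce its second term to $O(\log\log B)$ (Theorem~\ref{thm:batch}). Our main contribution is the set of matching bounds that hold when both rounds and lookups are charged.

For a single threshold, our algorithm combines the elimination rule of~\cite{BNTV} with Valiant's growing groups. Our adversary extends Valiant's, with sparse sets in place of independent sets. What is new is how the thresholds interact: the adversary can restart at each of them, and can defend many at once. The randomized algorithm uses pivots chosen from a sample, as in~\cite{Reischuk}, and batches that grow like a tower, as in~\cite{AAAK}. Lemma~\ref{lem:filter} is an analogue of the sparsification caused by a random prefix in the greedy independent set algorithm~\cite{BFS}.

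\section{Lower bounds}\label{sec:lb}
In this section, we build an adversary for deterministic algorithms, which we use again in Section~\ref{sec:fixed}. We then turn to randomized algorithms.

\subsection{Deterministic Lower Bound}
\begin{theorem}\label{thm:detlb}
Let $\rho\ge2$ and $0\le\bar\ell<n$. Every deterministic algorithm with overhead $\rho$ takes
\[
\Omega\big((1+\log_\rho(\bar\ell+1))\log(2+\log_\rho n)\big)
\]
rounds on some tournament with $\ell\le\bar\ell$.
\end{theorem}

We need three lemmas. A \emph{known loss} is a loss that a lookup has revealed. Part (i) of the first lemma is the certificate argument of~\cite{BNTV}.

\begin{lemma}\label{lem:budget}
Consider a deterministic algorithm with overhead $\rho$ that finds a champion of every tournament.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item When it stops, every vertex other than its output has at least $\max(\ell,1)$ known losses.
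\item If some vertex has at most $x$ known losses before a round, then at most $\rho(x+1)n$ lookups are made up to and including that round.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $v$ has $x$ known losses, and let $T'$ be obtained from the input by letting $v$ win all its unrevealed matches. The algorithm takes the same next step on $T'$. The champion of $T'$ loses at most $x$ matches, which gives (ii). For (i), let $u\ne v$ be the output. In $T'$, the vertex $u$ loses at least $\ell$ matches, and it loses to $v$ if $x=0$. Since $u$ is a champion of $T'$, we get $x\ge\max(\ell,1)$.
\end{proof}

The second lemma selects vertices that seldom meet.

\begin{lemma}\label{lem:thin}
Let $G$ be a graph on $V$ with at most $Q$ edges. Let $A_1,\dots,A_k\subseteq V$ be disjoint, and let $1\le m_i\le|A_i|/2$ be integers. Put $q_i=2m_i/|A_i|$ and $q_i^*=\max_{j\le i}q_j$. There are sets $A_i'\subseteq A_i$ of size $m_i$ such that every $v\in A_i'$ has degree at most $8Q/|A_i|$, and has at most $8Qq_i^*/|A_i|$ neighbors in $A_1'\cup\dots\cup A_i'$.
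\end{lemma}
\begin{proof}
Independently choose uniform subsets $B_i\subseteq A_i$ of size $2m_i$. For $v\in B_i$, let
\[
w(v)=\deg v+|N(v)\cap(B_1\cup\dots\cup B_i)|/q_i^*.
\]
Given $v\in B_i$, any other vertex lies in $B_1\cup\dots\cup B_i$ with probability at most $q_i^*$. So $w(v)$ has conditional mean at most $2\deg v$, and
\[
\E\sum_i\frac1{q_i}\sum_{v\in B_i}w(v)\le2\sum_{v\in V}\deg v\le4Q.
\]
Fix an outcome in which the sum is at most $4Q$. The average of $w$ over each $B_i$ is then at most $4Q/|A_i|$. Let $A_i'$ be the half of $B_i$ with the smallest weights. On it we have $w\le8Q/|A_i|$, which gives both claims.
\end{proof}

We now describe how the adversary answers. Fix a tournament $T_0$ in which every vertex loses at least $n/2-1$ matches. After seeing the graph of pairs requested in a round, the adversary names a sequence of disjoint \emph{protected sets}. A protected vertex beats an unprotected one, and a vertex of an earlier set beats one of a later set. Other new matches are answered as in $T_0$, and repeated ones as before. The \emph{exposure} of a vertex is the total number of matches that it plays in rounds in which it is protected.

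\begin{lemma}\label{lem:stop}
If all exposures are at most $n/4$, the algorithm can stop only if $n-1$ vertices have at least $n/4-1$ known losses each.
\end{lemma}
\begin{proof}
Complete the answers according to $T_0$. A vertex can win a match that it loses in $T_0$ only while protected. Hence the completion has $\ell\ge n/4-1$, and Lemma~\ref{lem:budget}(i) applies.
\end{proof}

The idea of the proof is the following. While some vertex has $O(\alpha)$ known losses, the algorithm can spend only $O(\rho\alpha n)$ lookups. When the adversary abandons this threshold, most vertices therefore have $O(\rho\alpha)$ known losses, and it can start afresh at the next one.

\begin{proof}[Proof of Theorem~\ref{thm:detlb}]
We may round $\rho$ up to an integer. Let $\kappa=2^9\rho$. If $n<\kappa^8$, the claimed bound is a constant, so assume $n\ge\kappa^8$. Put $\tau=\lfloor\log\log_\kappa n\rfloor-1\ge2$ and
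\[
m_0=\lceil n/2\rceil,\qquad m_s=\left\lfloor\frac{m_{s-1}^2}{2^{s+5}\rho n}\right\rfloor.
\]
Since $\kappa^{2^\tau}\le\sqrt n$, and $\lfloor y\rfloor\ge y/2$ for $y\ge1$, induction gives
\[
m_s\ge2^{s+8}\rho n\,\kappa^{-2^s}\ge\sqrt n\qquad(0\le s\le\tau).
\]
Also $m_s\le m_{s-1}/2$.

The adversary plays one phase of $\tau$ rounds for each $\alpha=1,\kappa,\kappa^2,\dots$ not exceeding $\min(1+\bar\ell/2,\,n^{1/8})$. The invariant is that at most $\alpha n/2$ lookups precede phase $\alpha$. At the start of the phase there is thus a set $A_0$ of $m_0$ vertices with at most $\alpha-1$ known losses each.

In round $s$ of the phase, the adversary protects a set $A_s\subseteq A_{s-1}$ of size $m_s$ whose members gain at most $\alpha2^{-s}$ losses in that round. To see that it can, suppose that it has done so in the earlier rounds. The members of $A_{s-1}$ have gained fewer than $\alpha$ losses in the phase, so they have at most $2\alpha-2$ known losses. By Lemma~\ref{lem:budget}(ii), at most $Q=2\rho\alpha n$ lookups are made through this round. Lemma~\ref{lem:thin} with $k=1$ yields a set $A_s$ whose members gain at most
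\[
16Qm_s/m_{s-1}^2\le\alpha2^{-s}
\]
losses. At the end of the phase at most $Q\le\kappa\alpha n/2$ lookups have been made, which restores the invariant.

We check that the algorithm cannot stop during these phases. A round adds at most $8Q/\sqrt n\le n^{3/4}/32$ to any exposure, and there are at most $\log^2n\le n^{1/4}$ rounds. Moreover, there are always two vertices with at most $2n^{1/8}<n/4-1$ known losses. So Lemma~\ref{lem:stop} forbids stopping.

After the last phase, let a member of $A_\tau$ win all its remaining matches, and complete the tournament arbitrarily. Its champion loses at most $2\alpha-2\le\bar\ell$ matches. The number of phases is at least $1+\lfloor\frac18\log_\kappa(\bar\ell+1)\rfloor$, and $\log\kappa=\Theta(\log\rho)$. The theorem follows.
\end{proof}

\subsection{Randomized Lower Bound}
The next bound holds even if errors are allowed and the champion is promised to be undefeated.

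\begin{theorem}\label{thm:randlb}
Let $\rho\ge1$. Suppose that, on every tournament with $\ell=0$, a randomized algorithm always stops within $r$ rounds, makes at most $\rho n$ expected lookups, and finds the champion with probability at least $2/3$. Then $r\ge\log^*n-\log^*\rho-O(1)$.
\end{theorem}
\begin{proof}
Let $\Prob$ be the uniform distribution on tournaments, and let $\Prob_v$ be $\Prob$ conditioned on $v$ winning every match. On any input, stop the algorithm before it exceeds $r$ rounds or $10\rho n$ lookups. By Markov's inequality and averaging, we can fix its random choices so that it succeeds with probability above $1/2$ under $\frac1n\sum_v\Prob_v$. A transcript containing $d$ matches of $v$ is at most $2^d$ times as likely under $\Prob_v$ as under $\Prob$.

Let $d_s(v)$ count the matches of $v$ in the first $s$ rounds. Put $D_0=0$ and $D_s=80\rho\,2^{s+D_{s-1}}$. Let $F_{v,s}$ be the event that $d_{s-1}(v)\le D_{s-1}$ and $d_s(v)>D_s$. It is determined by the transcript of the first $s-1$ rounds, and in any run it holds for at most $20\rho n/D_s$ vertices. Thus
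\[
\frac1n\sum_v\Prob_v(F_{v,s})\le2^{D_{s-1}}\frac{20\rho}{D_s}=2^{-s-2}.
\]
If no $F_{v,s}$ occurs, then $d_r(v)\le D_r$. In the same way,
\[
\frac1n\sum_v\Prob_v\big(\text{output }v,\ d_r(v)\le D_r\big)\le\frac{2^{D_r}}n.
\]
Therefore $1/2<1/4+2^{D_r}/n$. We have $D_1=160\rho$. For $s\ge2$ we have $D_s\le2D_{s-1}2^{D_{s-1}}$, and hence $4D_s\le2^{4D_{s-1}}$. It follows that $\log^*n\le r+\log^*\rho+O(1)$.
\end{proof}

\section{Optimal deterministic algorithm}\label{sec:alg}
In this section, we match Theorem~\ref{thm:detlb}. The operations introduced here are reused in Section~\ref{sec:gen}.

\subsection{Algorithm Description}
Fix an integer \emph{threshold} $\alpha\ge1$ and an order of $V$.

\begin{definition}[Shortlist]
A shortlist of $U\subseteq V$ is a set of at most $2\alpha$ vertices of $U$ that contains every vertex of $U$ losing fewer than $\alpha$ matches within $U$.
\end{definition}

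A round robin on $U$ yields a shortlist. Indeed, if $m\ge1$ vertices lose fewer than $\alpha$ matches each, then $\binom m2\le m(\alpha-1)$, so $m<2\alpha$.

The \emph{blocks of level $j$} are obtained by cutting the order into intervals of $2\alpha2^j$ vertices, of which the last may be shorter. Let $h\ge0$ be the first level with a single block. Blocks of level $0$ are their own shortlists. Given a shortlist of each block of level $i$, we have two one-round operations.
\begin{itemize}[leftmargin=*]
\item $\textsc{Merge}(i,j)$, for $j\ge i$. The \emph{pool} of a block of level $j$ is the union of the level-$i$ shortlists inside it. Play a round robin on each pool, and keep a shortlist of it. If $j=i$ or $i\ge h$, keep the present shortlists and make no lookups.
\item $\textsc{Scan}$. Look up all arcs of all shortlisted vertices. The scan \emph{succeeds} if one of them loses fewer than $\alpha$ matches.
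\end{itemize}

Algorithm~\ref{alg} combines them, using an integer parameter $k\ge1$.

\begin{algorithm}[htb]
\caption{}\label{alg}
\begin{algorithmic}[1]
\Procedure{ChampionInRounds}{$T$, $k$}
\For{$\alpha=1,2^k,2^{2k},\dots$}
  \State $i\gets0$; $s\gets1$
  \While{$2\alpha2^i<n$}
    \State $j\gets k(2^s-1)+s$
    \State \Call{Merge}{$i$, $j$}
    \State $i\gets j$; $s\gets s+1$
  \EndWhile
  \If{\textsc{Scan} succeeds}
    \State \Return a scanned vertex with fewest losses
  \EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:detub}
Let $\rho\ge72$ and $k=\lfloor\frac12\log(\rho/18)\rfloor$. Algorithm~\ref{alg} finds a champion with overhead $\rho$, in $O((1+\log_\rho\lambda)\log(2+\log_\rho n))$ rounds.
\end{theorem}

\subsection{Correctness}
A vertex with fewer than $\alpha$ losses within a block has fewer than $\alpha$ losses within every subset of the block that contains it. So it belongs to the pool, and every shortlist of the pool is a shortlist of the block.

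If $\ell<\alpha$, every champion is shortlisted at every level. The scan then succeeds and identifies all champions. If $\ell\ge\alpha$, the scan fails. Hence a scan, at any level, either finds the champions or proves that $\ell\ge\alpha$.

\subsection{Complexity}
\begin{lemma}\label{lem:cost}
The shortlists of level $i$ have total size at most $n2^{-i}+2\alpha$, which is at most $2n2^{-i}$ if $i<h$. The operation $\textsc{Merge}(i,j)$ makes at most $2\alpha n2^{j-2i}$ lookups.
\end{lemma}
\begin{proof}
There are $\lceil n/(2\alpha2^i)\rceil$ blocks of level $i$, and $2\alpha2^i<n$ if $i<h$. Each pool $U$ has at most $2\alpha2^{j-i}$ vertices. So, for $i<h$, the cost is at most $\sum_U|U|^2/2\le\alpha2^{j-i}\cdot2n2^{-i}$.
\end{proof}

The $s$-th merge of an iteration has $j-2i=k+2-s$, and the scan makes at most $2\alpha n$ lookups. An iteration thus costs at most
\[
2\alpha n\sum_{s\ge1}2^{k+2-s}+2\alpha n\le9\cdot2^k\alpha n
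\]
lookups, and it takes $O(\log(2+\frac1k\log n))$ rounds. There are $1+\lceil\frac1k\log\lambda\rceil$ iterations, and the last has $\alpha\le2^k\lambda$. The total is at most $18\cdot4^k\lambda n\le\rho\lambda n$ lookups. This proves Theorem~\ref{thm:detub}.

\subsection{Known Number of Losses}
If $\ell$ is given, one iteration with $\alpha=\lambda$ and $k=1$ has overhead $18$ and takes $O(\log\log n)$ rounds. To use only $r$ rounds, put $k=\lceil2^{1-r}\log n\rceil$, merge to level $k(2^s-1)$ in each round $s<r$, and scan in round $r$. By Lemma~\ref{lem:cost}, each round makes $O(2^k\lambda n)$ lookups. The overhead is $O(rn^{2^{1-r}})$, which gives the first row of Table~\ref{tab}.

\section{Generalizations of the Problem}\label{sec:gen}
From now on, $\ell$ is again unknown. First, we fix the number of rounds and find the exact exponent of the overhead. Then we allow randomization. Finally, we return to the batches of~\cite{BNTV}.

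\subsection{Fixed-Round Version}\label{sec:fixed}
Overlapping the thresholds changes the number of rounds only by a constant factor, but it does change the exponent. The best schedule is described by two sequences. Informally, round $t$ may use $n^{1+b_t}$ lookups, and $n^{a_t}$ is the largest threshold that can be settled by the end of that round. We write $y_+=\max(y,0)$.

\begin{definition}[Schedule]\label{def:sched}
Given $\gamma\in[0,1]$, put $a_0=0$ and, for $t\ge1$,
\begin{align*}
b_t&=\min(1,\gamma+a_{t-1}),\\
a_t&=\min\{x\ge0:\ b_t+P_{t-1}(x)\le1\},
\end{align*}
where $P_s(x)=\sum_{i=1}^s2^{s-i}(b_i-x)_+$. Let $\gamma_r$ be the value of $\gamma$ for which $\gamma+a_{r-1}=1$.
\end{definition}

We have $P_0=0$ and
\begin{equation}\label{eq:P}
P_s(x)=2P_{s-1}(x)+(b_s-x)_+ .
\end{equation}
Thus $P_s(x)$ is nondecreasing in $s$ and nonincreasing in $x$. By induction, $a_t$ and $b_t$ are nondecreasing in $t$. Also $a_t\le b_t$, because $P_{t-1}(b_t)=0$.

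The condition defining $a_t$ says that $b_t+\sum_{i\in S}2^{t-1-i}(b_i-x)\le1$ for all $S\subseteq\{1,\dots,t-1\}$. So $a_t$ is the maximum of $0$ and of finitely many affine functions of $b_1,\dots,b_t$ with nonnegative slopes. By induction, it is continuous and nondecreasing in $\gamma$, and it vanishes at $\gamma=0$. Hence $\gamma_r\in(0,1]$ exists and is unique, and $b_r=1$ exactly when $\gamma\ge\gamma_r$.

For example, $\gamma=53/119$ gives
\[
119\,(b_1,\dots,b_5)=(53,53,53,84,101),\quad119\,a_5=66,
\]
so $\gamma_6=53/119$. The other entries of Table~\ref{tab} are checked in the same way.

\begin{theorem}\label{thm:fixed}
For every fixed $r\ge1$, the least overhead of a deterministic algorithm that finds a champion of every $n$-vertex tournament within $r$ rounds is $\Theta(n^{\gamma_r})$, with constants depending on $r$. Moreover, $\gamma_r=(\log r+O(1))/r$.
\end{theorem}

We prove the three claims in turn. In the first two, $\gamma=\gamma_r$. Hence $b_t=\gamma+a_{t-1}$ for all $t\le r$, and $b_r=1$.

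\subsubsection*{Upper Bound}
For every $t<r$ with $a_t>0$, we run a separate thread with threshold $\alpha_t=\lceil n^{a_t}\rceil$. In round $s<t$, it performs $\textsc{Merge}(j_{s-1},j_s)$, where
\[
j_0=0,\qquad j_s=2j_{s-1}+\lceil(b_s-a_t)_+\log n\rceil.
\]
In round $t$ it scans. The algorithm stops as soon as a scan succeeds. If it reaches round $r$, it looks up all arcs. It is therefore correct.

If $b_s\le a_t$, then $j_s=0$ and the merge is free. Otherwise, by Lemma~\ref{lem:cost}, it costs at most $4\alpha_tn^{1+b_s-a_t}\le8n^{1+b_s}$. Since $a_t>0$, we have $P_{t-1}(a_t)=1-b_t$, and~\eqref{eq:P} gives $j_{t-1}\ge(1-b_t)\log n$. So the scan costs at most $n(n^{b_t}+2\alpha_t)\le5n^{1+b_t}$. Round $r$ costs at most $n^{1+b_r}$. In all, the first $s$ rounds make at most $8r^2n^{1+b_s}$ lookups.

If round $s$ is reached, then either $a_{s-1}=0$ or the scan of thread $s-1$ has failed. In both cases $\lambda\ge n^{a_{s-1}}=n^{b_s-\gamma}$. The overhead is at most $8r^2n^\gamma$.

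\subsubsection*{Lower Bound}
Here $n$ is large, and implied constants depend only on $r$. Suppose that an $r$-round algorithm has overhead $\rho\le\delta n^\gamma/K$, where the constants $K\ge1$ and $0<\delta<1$ are chosen below. For each $t<r$, the adversary keeps a separate group of vertices, whose purpose is to supply one vertex with $O(n^{a_t})$ known losses after round $t$.

For $0\le s<t<r$, put
\[
p_{t,s}=P_s(a_t),\qquad m_{t,s}=\left\lfloor\frac{n^{1-p_{t,s}}}{r2^s}\right\rfloor.
\]
By the definition of $a_t$,
\begin{equation}\label{eq:large}
1-p_{t,s}\ge1-P_{t-1}(a_t)\ge b_t>0.
\end{equation}
So $m_{t,s}=\Theta(n^{1-p_{t,s}})$. Also $m_{t,s}\le m_{t,s-1}/2$ for $s\ge1$. Start with disjoint sets $A_{1,0},\dots,A_{r-1,0}$ of size $\lfloor n/r\rfloor$.

We show by induction that the first $s$ rounds make at most $Q_s=\delta n^{1+b_s}$ lookups. For $s=1$ this is Lemma~\ref{lem:budget}(ii). In round $s<r$, let $v_s$ be a vertex of $A_{s,s-1}$ with least degree in the graph of requested pairs. Apply Lemma~\ref{lem:thin} to the sets $A_{t,s-1}$ with $t>s$, in increasing order of $t$, to obtain subsets $A_{t,s}$ of size $m_{t,s}$. The adversary protects
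\[
\{v_s\},\ A_{s+1,s},\ \dots,\ A_{r-1,s}
\]
in this order. By~\eqref{eq:P}, the rates in Lemma~\ref{lem:thin} are
\[
q_t=\frac{2m_{t,s}}{m_{t,s-1}}=\Theta\big(n^{-p_{t,s-1}-(b_s-a_t)_+}\big).
\]
This exponent is nondecreasing in $t$, because $a_t$ is. Hence $q_t^*=O(q_t)$. This is why the groups can be defended together: those with higher priority are thinned at least as fast. In round $s$, a member of $A_{t,s}$ gains at most
\[
1+\frac{8Q_sq_t^*}{m_{t,s-1}}=1+O\big(n^{b_s-(b_s-a_t)_+}\big)=O(n^{a_t})
\]
losses, where the $1$ accounts for $v_s$.

The vertex $v_s$ was protected as a member of $A_{s,i}$ in every round $i<s$, and it gains no loss in round $s$. It thus has at most $Kn^{a_s}-1$ known losses after round $s$, for a suitable $K$ depending only on $r$. By Lemma~\ref{lem:budget}(ii), the first $s+1$ rounds make at most $\rho Kn^{1+a_s}\le Q_{s+1}$ lookups. This completes the induction. In round $r$ nobody is protected.

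A vertex of $A_{t,s-1}$ that is protected in round $s\le t$ plays at most $8Q_s/m_{t,s-1}$ matches in that round. By~\eqref{eq:large}, this is $O(\delta n^{1+b_s-b_t})=O(\delta n)$. Choose $\delta<1/8$ so small that all exposures are at most $n/4$. By Lemma~\ref{lem:stop}, the algorithm cannot stop before making $(n-1)(n/4-1)$ lookups. But it makes at most $Q_r=\delta n^2$, a contradiction.

\subsubsection*{Growth of the Exponent}
We may assume that $r$ is large. For $j\ge1$ we have $1\ge P_{t+j-1}(a_{t+j})\ge2^{j-1}(b_t-a_{t+j})$, so $a_{t+j}\ge b_t-2^{1-j}$. Take $j=\lceil\log r\rceil$ and $\gamma=(j+3)/r$. Then
\[
b_1\ge\frac{j+1}r,\qquad b_{t+j+1}\ge\min\Big(1,\ b_t+\frac{j+1}r\Big).
\]
Hence $b_r=1$, and
\begin{equation}\label{eq:gup}
\gamma_r\le(\log r+4)/r.
\end{equation}

For the converse, we bound the speed of the schedule.

\begin{lemma}\label{lem:speed}
Let $t_0,J\ge1$ be integers, let $\nu=\gamma/J$, and put $\beta_t=b_{t_0}+\gamma+(t-t_0-1)\nu$. Then $b_t\le\beta_t$ for every $t>t_0$ with $\beta_t\le1-\nu2^J$.
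\end{lemma}
\begin{proof}
The case $t=t_0+1$ follows from $a_{t_0}\le b_{t_0}$. For the step from $t$ to $t+1$, put $x=\beta_{t+1}-\gamma\ge b_{t_0}$. The terms of $P_{t-1}(x)$ with index at most $t_0$ vanish. For the others, $b_{t-d}-x\le(J-1-d)\nu$. Therefore
\[
P_{t-1}(x)\le\nu\sum_{d\ge1}2^{d-1}(J-1-d)_+\le\nu2^J.
\]
So $b_t+P_{t-1}(x)\le1$. This gives $a_t\le x$ and $b_{t+1}\le\beta_{t+1}$.
\end{proof}

Now take $\gamma=\gamma_r$, $N=1/\gamma$ and $L=\log N$. By~\eqref{eq:gup}, $N$ is large and $NL=\Omega(r)$. The sequence $b_1,\dots,b_r$ rises from $\gamma$ to $1$ in steps of at most $\gamma$. For each integer $1\le k\le L/2$, it thus enters the interval $I_k=[1-2^{1-k},\,1-2^{-k})$, at a time $t_0$ with $b_{t_0}\le1-2^{1-k}+\gamma$.

Apply Lemma~\ref{lem:speed} with $J=\lfloor L+\log L\rfloor-k-2$. Since $J\ge L/4$, we have $\nu2^J\le2^{-k}$. So the sequence stays in $I_k$ for at least $(2^{-k}-2\gamma)/\nu=(2^{-k}N-2)J$ steps. Summing over $k$ gives
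\begin{align*}
r&\ge N\sum_{1\le k\le L/2}2^{-k}(L+\log L-k-3)-O(L^2)\\
&\ge N\big(\log(NL)-O(1)\big)\ge N\big(\log r-O(1)\big).
\end{align*}
Together with~\eqref{eq:gup}, this completes the proof of Theorem~\ref{thm:fixed}.

\subsection{Randomized Version}
A deterministic algorithm must prove that $\ell$ is large before it spends accordingly. An algorithm that is charged in expectation only needs good evidence.

\begin{theorem}\label{thm:rand}
There is a randomized algorithm that does not know $\ell$, always finds a champion, always stops within $O(\log^*n)$ rounds, and makes $O(\lambda n)$ expected lookups. A variant always stops within nine rounds and makes $O(\lambda n\log^2n)$ expected lookups.
\end{theorem}

We first compute shortlists quickly. We then use them to find a vertex with $O(\lambda)$ expected losses, which tells us what threshold to use.

\begin{lemma}\label{lem:filter}
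For any threshold $\alpha$, a shortlist of a set $U$ of $m$ vertices can be computed without error in three rounds, with $O(\alpha m\log(2+m/\alpha))$ expected lookups.
\end{lemma}
\begin{proof}
If $m\le64\alpha$, play a round robin. Otherwise let $s=\lceil\sqrt{\alpha m}\rceil$, so that $2s\le m/2$, and list $U$ in a uniformly random order $u_1,\dots,u_m$.

In the first round, play a round robin on $u_1,\dots,u_{2s}$. Going through these vertices in order, call one a \emph{pivot} if it loses to fewer than $\alpha$ earlier pivots. In the second round, every pivot plays all of $U$. For $t\le2s$, let $X_t$ consist of the vertices after $u_t$ that lose to fewer than $\alpha$ pivots among $u_1,\dots,u_t$. In the third round, play a round robin on $X_{2s}$.

Let $W$ consist of $X_{2s}$ and the pivots. It contains every vertex with fewer than $\alpha$ losses within $U$, and all its arcs are known. So we can output a shortlist of $W$, which is a shortlist of $U$.

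For the cost, let $x_t=|X_t|$, which is nonincreasing. Give each $v\in X_t$ a weight equal to $\alpha$ minus its number of losses to pivots among $u_1,\dots,u_t$. Let $\Phi_t\le\alpha x_t$ be the total weight. The vertex $u_{t+1}$ is a pivot exactly when it lies in $X_t$. In that case the total weight drops by at least one plus the number of vertices of $X_t$ that it beats. Hence
\begin{equation}\label{eq:drift}
\E[\Phi_t-\Phi_{t+1}\mid u_1,\dots,u_t]\ge\frac{x_t+\binom{x_t}2}{m-t}\ge\frac{x_t^2}{2m}.
\end{equation}
By Jensen's inequality, $\phi_t=\E\Phi_t$ satisfies $\phi_{t+1}\le\phi_t-\phi_t^2/(2\alpha^2m)$. Taking reciprocals gives $\phi_t\le2\alpha^2m/t$. Summing~\eqref{eq:drift} over the times $t,\dots,2t-1$ gives $t\,\E x_{2t}^2/(2m)\le\phi_t$. Therefore
\[
\E x_{2t}^2\le4\alpha^2m^2/t^2\qquad(1\le t\le s).
\]
In particular, the first and third rounds cost $O(\alpha m)$ in expectation. For $1\le t<s$, each of $u_{2t+1}$ and $u_{2t+2}$ is a pivot with probability at most $2\,\E x_{2t}/m\le4\alpha/t$. The expected number of pivots is thus at most
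\[
2+2\sum_{t=1}^{s}\min(1,4\alpha/t)=O(\alpha\log(2+m/\alpha)),
\]
which bounds the second round.
\end{proof}

\begin{lemma}\label{lem:tower}
For any threshold $\alpha$ and any order of $V$, shortlists of all blocks of all levels can be computed without error in $O(\log^*n)$ rounds, with $O(\alpha n)$ expected lookups.
\end{lemma}
\begin{proof}
Let $i_0=0$, $i_1=32$, and $i_{k+1}=2^{i_k/4}$ for $k\ge1$. Suppose that level $i_k<h$ is done. Simultaneously for all $j$ with $i_k<j\le\min(h,i_{k+1})$, form the pools of level $j$ from the shortlists of level $i_k$, and apply Lemma~\ref{lem:filter} to each pool. For one $j$, the pools have total size at most $2n2^{-i_k}$, and each has at most $2\alpha2^j$ vertices. The step thus costs $O(\alpha n2^{-i_k}i_{k+1}^2)=O(\alpha n2^{-i_k/2})$ in expectation. These costs sum to $O(\alpha n)$, and there are $O(\log^*n)$ steps.
\end{proof}

For a list $c_1,\dots,c_n$ of the vertices, put
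\[
z_i=i+\loss(c_i),\qquad\Lambda=\min_iz_i.
\]
Thus $\Lambda$ is small when a good vertex appears early in the list.

\begin{lemma}\label{lem:list}
Without knowing $\ell$, a list with $\E\Lambda=O(\lambda)$ can be computed in $O(\log^*n)$ rounds, with $O(n)$ expected lookups.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tower} with $\alpha=2$ to a uniformly random order. List the vertices in decreasing order of the highest level $j\le h$ at which they are shortlisted. Fix a champion, and let $i^*$ be its position in the list.

Let $1\le k\le h$. Blocks of level $h-k$ have fewer than $n2^{1-k}$ vertices. So the probability that the champion's block contains two vertices that beat it is at most $\binom\ell24^{1-k}\le2\ell^24^{-k}$. If this does not happen, the champion is shortlisted at level $h-k$. Since level $h-d$ has at most $2^d$ blocks, we then have $i^*\le\sum_{d=0}^k4\cdot2^d<2^{k+3}$. For $k>h$, the inequality $i^*<2^{k+3}$ always holds. Thus
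\[
\E i^*\le16+\sum_{k\ge1}2^{k+4}\min(1,2\ell^24^{-k})=O(\lambda),
\]
and $\Lambda\le i^*+\ell$.
\end{proof}

\begin{lemma}\label{lem:est}
Given a list, one can find a vertex $u$ and the exact value $\loss(u)$, with $\E\loss(u)=O(\Lambda)$, in $O(\log^*n)$ rounds and with $O(\Lambda n)$ expected lookups.
\end{lemma}
\begin{proof}
A \emph{stage} with an integer parameter $L\ge64$ has two rounds. In the first, for each $i\le\min(L,n)$, sample each arc at $c_i$ independently with probability $p_i=\min(1,40\ln L/i)$. Put $y_i=i+Y_i/p_i$, where $Y_i$ counts the sampled losses of $c_i$. In the second round, look up all arcs of the vertex $u=c_i$ with the least $y_i$. The stage \emph{accepts} $u$ if $\loss(u)<L$. Its expected cost is $O(n\log^2L)$.

If $p_i=1$, then $y_i=z_i$. Otherwise, Bernstein's inequality gives
\[
\Prob(|y_i-z_i|>z_i/2)\le2e^{-p_iz_i/10}\le2L^{-4}.
\]
Call the stage \emph{good} if none of these deviations occurs. It is bad with probability at most $L^{-2}$. If it is good and $\Lambda\le L$, then an index attaining $\Lambda$ is among those considered, and so $\loss(u)<3\Lambda$. Two facts follow. First, a good stage with $L\ge3\Lambda$ accepts. Second, a vertex accepted by a good stage has fewer than $3\Lambda$ losses; when $L<\Lambda$, this follows from acceptance itself.

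Run stages with $L_1=64$ and $L_{k+1}=2^{\sqrt{L_k}}$ until one accepts. A stage with $L_k\ge n$ always accepts, so there are $O(\log^*n)$ stages. By the second fact,
\[
\E\loss(u)\le3\Lambda+\sum_kL_k\cdot L_k^{-2}=O(\Lambda).
\]
Stage $k+1$ costs $O(nL_k)$ in expectation. By the first fact, it is run only if $L_k<3\Lambda$ or stage $k$ is bad. The total expected cost is at most
\[
O(n)\Big(1+\sum_{k:\,L_k<3\Lambda}L_k+\sum_kL_k^{-1}\Big)=O(\Lambda n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Apply Lemmas~\ref{lem:list} and~\ref{lem:est}, and put $\alpha=\loss(u)+1$. Then $\alpha>\ell$ always, and $\E\alpha=O(\lambda)$. Compute a shortlist of $V$ with threshold $\alpha$ by Lemma~\ref{lem:tower}, and scan it. The scan succeeds. Each step uses fresh randomness, so the expected number of lookups is $O(n(1+\E\Lambda+\E\alpha))=O(\lambda n)$.

For the variant, build the list by computing all levels at once from level $0$. By Lemma~\ref{lem:filter}, this takes three rounds and $O(n\log^2n)$ expected lookups. Next run a single stage with $L=\max(n,64)$. It takes two rounds and $O(n\log^2n)$ expected lookups, always accepts, and gives $\E\loss(u)\le3\,\E\Lambda+1$. Finally, apply Lemma~\ref{lem:filter} to $V$ with $\alpha=\loss(u)+1$, and scan. This takes four more rounds and $O(\lambda n\log n)$ expected lookups.
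\end{proof}

\subsection{Parallel (Batched) Version}
In the batched model of~\cite{BNTV}, a round holds at most $B$ lookups and only the number of rounds is charged. Filling a batch is then free, so the search can skip the small thresholds.

\begin{theorem}\label{thm:batch}
For $B\ge4$, a deterministic algorithm that does not know $\ell$ finds a champion with $O(\lambda n/B+\log\log B)$ batches.
\end{theorem}
\begin{proof}
Let $R=O(1+\log\log n)$ bound the number of rounds in an iteration of Algorithm~\ref{alg} with $k=1$. Start the search at $\alpha_0=\lceil BR/n\rceil$, double the threshold after each failure, and split every round into batches. An iteration takes at most $18\alpha n/B+R\le19\alpha n/B$ batches. The last threshold is at most $\max(\alpha_0,2\lambda)$, so the total is $O(\lambda n/B+R)$. If $n>B^2$, then $R=O(n/B)$. Otherwise $R=O(\log\log B)$.
\end{proof}

The first term is necessary by Lemma~\ref{lem:budget}(i). The second is necessary for $B=n$ and $\ell=0$, by Valiant's lower bound for the maximum~\cite{Valiant}.

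\section{Conclusion}\label{sec:end}
We determined what it costs in rounds to search for a champion without knowing how many matches it loses. At constant overhead, a deterministic algorithm needs order $\log\log n$ rounds for each step of the exponential search. With a fixed number $r$ of rounds, its optimal overhead is $\Theta(n^{\gamma_r})$, where $\gamma_r=(\log r+O(1))/r$. Randomization does not reduce the order of the worst-case number of lookups~\cite{BNTV}. At constant expected overhead, however, it reduces the worst-case number of rounds from $\Theta(\log n\log\log n)$ to $\Theta(\log^*n)$.

Two questions remain. The first is the least number of rounds in which a randomized algorithm achieves polylogarithmic overhead; we have only shown that nine suffice. The second is whether overlapping the thresholds helps at the small values of $n$ that occur in re-ranking.

\end{document}
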